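# An exact reduction of heap-manipulating programs to first-order Horn clauses with short counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostyukov et al. reduce the safety of programs with dynamic memory to the safety of pure second-order functional programs. We give an exact reduction to first-order Horn clauses over linear integer arithmetic, that is, to first-order effect-free programs with nondeterministic choice. The reduction has linear size, permits allocation in loops, and takes an arbitrary initial heap as a read-only parameter. If the program fails after $T$ steps on addresses polynomial in $T$, the clauses have a refutation of $O(T\sqrt{\log T})$ facts whose auxiliary integers have $O(\log T)$ bits. No translation into deterministic pure functions with polynomially bounded integers matches this bound. At any order, and even with memoization, it needs $\Omega(T\log T/\log\log T)$ calls on some such runs.

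## 1. Introduction

Solvers for recursive constraints reason about integers much better than about mutable linked structures. A common way to verify a program with dynamic memory is therefore to translate it into a formalism without a heap. The translation is *exact* if it neither loses errors nor introduces them.

Kostyukov, Batoev, Mordvinov, Kostitsyn and Misonizhnik [1] proposed an exact translation into pure functions. Their main result (Theorem 19 of [1]) decides safety with an oracle for second-order functional programs. The two theorems on which it rests are stated there without proof, and allocation inside loops is not handled (footnote 3 of [1]).

Lowering the order is easy if cost is ignored, since the whole heap can be coded by one huge integer. We therefore require auxiliary integers to be polynomially bounded, and we ask how long a counterexample becomes after translation. This length bounds from below the work of any solver that exhibits the counterexample fact by fact.

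Our clauses describe fragments of an execution by the sets of memory versions that they leave untouched. These descriptions compose sequentially. A refutation may choose them with knowledge of later reads, so that one short fact serves many reads at once. A deterministic functional program lacks this knowledge, and we prove that this makes it asymptotically more expensive.

The contributions are: (1) a linear-size exact reduction of the full language of [1] to first-order Horn clauses, with complete proofs; (2) refutations of length $O(T\sqrt{\log T})$ for failing runs with polynomially bounded addresses (Theorem 6, the main result); (3) a lower bound of $\Omega(T\log T/\log\log T)$ for every exact translation into deterministic pure programs with polynomially bounded integers (Theorem 7).

## 2. Overview

Encodings of memory into Horn clauses may keep the heap, approximate it, or eliminate it exactly. Those of the first kind pass an array to the predicates [3], so a single fact is an unbounded object. Those of the second kind track a few cells or an invariant of individual objects [4, 5], and can report spurious errors.

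RustHorn [6] eliminates pointers exactly for programs that obey an ownership discipline. For unrestricted aliasing, the closest work is that of Esen, Rümmer and Weber [2], who give sound and complete integer encodings of deterministic programs started on an empty heap. Like them, we index memory accesses by time. In their basic encoding a read of an address is justified by a copy of the execution that tracks this address. Building and traversing a list in $T$ steps therefore takes $\Omega(T^2)$ facts. The folklore alternative, a persistent binary trie, gives $O(T\log T)$. We know of no earlier exact encoding with polynomially bounded integers that achieves $o(T\log T/\log\log T)$.

The overhead $\log T/\log\log T$ is also a barrier for online memory checking [8]. Offline checkers [7] avoid it by validating a whole trace at the end. This does not carry over directly to Horn clauses, because two premises of a clause need not come from the same guessed trace. Our clauses validate every read before the next step.

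The construction borrows several ideas. The principle that each written version is consumed once is from Blum et al. [7]. Certifying absence by counting goes back to Immerman and Szelepcsényi [9]. Processing $\sqrt{\log T}$ levels of a tree on short packed keys is the technique of Chan and Pătraşcu [10]. We also use tabulation of short machine runs [11] and multiplicative hashing [12].

Pippenger [13] separated pure from impure Lisp for online computations on atomic symbols. Our lower bound concerns a single yes/no answer and allows integer operations and memoization. It builds on the chronogram method [14], its use for membership queries [16], and asymmetric communication [15].

## 3. Demo language

We use the language of [1]. It has assignments to variables and fields, **new**, guarded **goto**, **fail** and **halt**. Values are integers, Booleans and references. Expressions use linear arithmetic, Boolean operations and equality of references. A run *fails* if it reaches **fail** or dereferences **null**. A program is *safe* if it fails from no initial state.

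Objects are numbered by positive integers, and **null** is $0$. For a constant $F$ depending on the program, field $f$ of object $o$ is the *cell* $Fo+f$. The variables and the allocation counter occupy cells below $F$. A *state* is a map $\sigma:\mathbb N\to\mathbb Z$ in which Booleans are $0$ or $1$ and references are nonnegative and smaller than the counter. The operator **new** returns the counter and increments it.

Split the statements into three-address form, with temporaries as extra variables, and then into single loads and stores. A program $P$ becomes a list of $O(|P|)$ linear constraints
$$\varphi(\rho,a,v,v',\rho'),$$
each of constant size. Here $\rho$ consists of a label and a fixed number of registers. A *step* accesses the cell $a$ determined by $\rho$, reads $v$, writes $v'$ and moves to $\rho'$, where $v'$ and $\rho'$ are determined by $\rho$ and $v$. A load has $v'=v$, and a step that needs no memory loads a fixed cell. There is an initial tuple $\rho_0$, a halting label and an error label. The length $T$ of a run is its number of steps. We may assume $T\ge2$. Logarithms are binary.

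**Definition 1.** We consider Horn clauses over linear integer arithmetic with a distinguished predicate $Ctx$. A *derivation over $\sigma$* is a sequence of ground facts, each of which is some $Ctx(a,\sigma(a))$ or follows from earlier facts by an instance of a clause. Its *length* is the number of facts. A *refutation* is a derivation of $\mathit{false}$.

The predicate $Ctx$ plays the role of the context function $\tau_0$ of [1]. With $Ctx$ read as the graph of $\sigma$, the clauses are satisfiable exactly when they have no refutation over $\sigma$.

**Remark.** Such a system is also a first-order program without effects. Each predicate is a function on integers. It chooses a clause and values of its variables, diverges if the constraint is false, and otherwise calls the functions of the premises. The program fails if the function for $\mathit{false}$ returns.

## 4. Versioned memory

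Proofs of the results of Sections 4–6 are in Appendix B.

### 4.1 Versions

Number the steps of a run from $0$. The initial content of cell $a$ is *version* $-a-1$, and the content written by step $t$ is version $t$. Step $t$ *consumes* the current version $k_t$ of the cell it accesses. A version is consumed exactly by the next access to its cell, which gives the following.

**Proposition 1.** The numbers $k_t$ are distinct. A version $k<t$ of a cell is current before step $t$ if and only if $k\notin\{k_0,\dots,k_{t-1}\}$.

Fix parameters $W=2^w$ and $\alpha$. The *key* of a version $k$ is $\alpha k\bmod W$, and $y_t$ denotes the key of $k_t$. To justify a read at time $t$, it suffices to show that the key of the proposed version is not among $y_0,\dots,y_{t-1}$.

### 4.2 Regions

**Definition 2.** A *region* is a finite union of half-open dyadic subintervals of $[0,1)$. It is represented by a *trie*: a full binary tree of dyadic intervals whose leaves are marked "in" or "out". The *size* $|R|$ is the number of inner nodes of the smallest trie for $R$. Equivalently, it is the number of dyadic intervals that meet both $R$ and its complement. We write $\langle y\rangle=[y/W,(y+1)/W)$.

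The integer $2^n+\sum_{i<n}b_i2^i$ codes the binary word $b_0\dots b_{n-1}$. An integer whose word begins with the preorder listing of a trie, at two bits per node, denotes the region of that trie. Other integers denote the empty region. A region of size $O(w)$ is thus an integer of $O(w)$ bits.

We need four auxiliary predicates.

| Predicate | Meaning |
|---|---|
| $Pow(e)$ | $e$ is a power of two |
| $Hash(k,y)$ | $y=\alpha k\bmod W$ |
| $Seg(y,y',R)$ | $0\le y\le y'\le W$ and $R=[y/W,y'/W)$ |
| $Sub(R,R_1,R_2)$ | $R\subseteq R_1\cup R_2$ |

The parameters $W,\alpha$ are suppressed arguments of $Hash$, of $Seg$, and of the predicates introduced in Sections 5 and 6 other than $Find$. They have the same values throughout a clause, and every clause that contains them has the premise $Pow(W)$.

**Theorem 1.** These predicates are defined by a fixed finite set of clauses with the following properties.

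(a) Every derivable fact is true.

(b) Let $1\le u\le w$ and $0<\alpha<W$. Take $n$ true facts about $Hash$, $Seg$ and $Sub$ in which $|k|\le W$ and regions are given by smallest tries of size at most $3w$. They have a common derivation of length $O(n(w/u)^2)+2^{O(u)}w^{O(1)}$ on integers of $O(w)$ bits.

## 5. The calculus of untouched regions

### 5.1 Rules

The calculus has three predicates. $Key(j,y)$ says that step $j$ exists and $y_j=y$. $Cnt(s,t,y,y',c)$ says that $y\le y'$ and at least $c$ steps $j\in[s,t)$ have $y\le y_j<y'$. $Free(s,t,R)$ says that no step $j\in[s,t)$ has $y_j/W\in R$. The rules are:

$$y\le y'\ \to\ Cnt(s,t,y,y',0)\tag{1}$$
$$Key(j,z)\wedge s\le j<t\wedge y\le z<y'\ \to\ Cnt(s,t,y,y',1)\tag{2}$$
$$Cnt(s,t,y,y',c)\wedge Cnt(s,t,y',y'',c')\ \to\ Cnt(s,t,y,y'',c+c')\tag{3}$$
$$Cnt(s,t,0,y,c)\wedge Cnt(s,t,y',W,c')\wedge c+c'=t-s\wedge Seg(y,y',R)\ \to\ Free(s,t,R)\tag{4}$$
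$$Free(s,t,R_1)\wedge Free(s,t,R_2)\wedge Sub(R,R_1,R_2)\ \to\ Free(s,t,R)\tag{5}$$
$$Free(s,t,R)\wedge Free(t,t',R)\ \to\ Free(s,t',R)\tag{6}$$

Rule (4) declares an interval free once all keys have been found outside it. Rule (5) merges regions, and shrinks a region when $R_1=R_2$. Rule (6) composes consecutive fragments of the run.

**Theorem 2.** Rules (1)–(6) preserve truth.

### 5.2 Short derivations

To show that a key is new, one can compare it with the earlier keys in $\log T$ dyadic blocks of time. We group these levels into bands of about $\sqrt{\log T}$. Within a band, a key adds only $O(\sqrt{\log T})$ nodes to a trie, so one fact handles about $\sqrt{\log T}$ keys. A whole band then costs $O(T)$ facts.

**Theorem 3.** Let $h=\lceil\log T\rceil$ and $w\ge2h$, and let $k_0,\dots,k_{T-1}$ be distinct modulo $W$. For some odd $\alpha\in(0,W)$, all the facts $Free(0,t,\langle y_t\rangle)$, $0\le t<T$, follow from the facts $Key(j,y_j)$ by a total of $O(T\sqrt h)$ applications of (1)–(6). Every region used has size at most $3w$. The fact for $t$ depends on $Key(j,y_j)$ only for $j<t$.

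## 6. Translation into Horn clauses

### 6.1 The clauses

The system $\mathcal C(P)$ consists of the clauses of Theorem 1, rules (1)–(6), and the following:

$$St(0,\rho_0)\tag{7}$$
$$Ctx(a,v)\ \to\ Ver(-a-1,a,v)\tag{8}$$
$$Ver(k,a,v)\wedge k<t\wedge Hash(k,y)\wedge Seg(y,y+1,R)\wedge Free(0,t,R)\ \to\ Read(t,a,v,y)\tag{9}$$
$$St(t,\rho)\wedge Read(t,a,v,y)\wedge\varphi(\rho,a,v,v',\rho')\ \to\ St(t+1,\rho'),\ Ver(t,a,v'),\ Key(t,y)\tag{10}$$
$$St(t,\rho)\wedge\rho\text{ has the error label}\ \to\ \mathit{false}\tag{11}$$
$$St(t,\rho)\wedge\rho\text{ has the halting label}\wedge Read(t,a,v,y)\ \to\ Find(a,v)\tag{12}$$

Line (10) stands for three clauses for each constraint $\varphi$ of $P$. Statements are thus translated independently of one another, and the rest of the system is a fixed library.

### 6.2 Correctness of the translation

**Theorem 4.** If $\mathcal C(P)$ has a refutation over $\sigma$, then $P$ fails from $\sigma$. If $Find(a,v)$ is derivable over $\sigma$, then $P$ halts with $v$ in cell $a$.

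**Theorem 5.** Both converses hold. If the run fails after $T$ steps and accesses only cells $a\le T^c$, there is a refutation of length $O_c(T\sqrt{\log T})$. Each integer in it is a value of the run or has $O_c(\log T)$ bits.

Together these give the main result.

**Theorem 6.** For every program $P$, the system $\mathcal C(P)$ has $O(|P|)$ first-order Horn clauses over linear integer arithmetic, each with a bounded number of symbols. For every initial state $\sigma$:

(a) $P$ fails from $\sigma$ if and only if $\mathcal C(P)$ has a refutation over $\sigma$;

(b) the derivable facts $Find(a,v)$ form the graph of the final state if $P$ halts, and there are none otherwise;

(c) if $P$ fails after $T$ steps on cells at most $T^c$, some refutation has length $O_c(T\sqrt{\log T})$ and uses, besides values of the run, only integers of $O_c(\log T)$ bits.

*Proof.* The size bound holds by construction. The rest is Theorems 4 and 5. ∎

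By (b), the predicate $Find$ of one fragment can serve as $Ctx$ for the next, so the translation respects sequential composition. The address bound in (c) excludes no error. References are compared only for equality, so the objects of a failing run can be renumbered to occupy $O_P(T)$ initial cells.

In the setting of [2], the parameter $Ctx$ disappears.

**Corollary.** Suppose $P$ starts on an empty heap and has a fixed number of integer inputs. There is a system of Horn clauses over linear integer arithmetic, of size $O(|P|)$, that is satisfiable if and only if $P$ fails on no input. A failing run of length $T$ yields a refutation of length $O_P(T\sqrt{\log T})$.

*Proof.* Add the inputs to the arguments of the predicates. Define $Ctx$ by clauses giving the inputs in their cells, $1$ in the allocation counter, and $0$ elsewhere. A run of length $T$ accesses only cells of number $O_P(T)$. ∎

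## 7. Comparison with translations into pure functions

**Definition 3.** A *pure program* is a finite set of recursive equations, evaluated deterministically and by value. The bodies may use conditionals, local definitions, calls, arbitrary total operations on integers, immutable pairs, and a context function returning $\sigma(a)$. The *cost* of an evaluation is the number of distinct calls in it, with arguments compared structurally.

Repeated calls are free, so cost measures time under full memoization. Programs of higher order are included by representing closures as nested pairs [17]. This covers second-order programs such as those of [1].

Let $H$ be the following program. It uses neither allocation nor arithmetic.

```
Round: goto {u.Last -> Error}
       v := u
       q := u.Ask
Loop1: goto {q = null -> Mid, q.Item.Mark -> Right}
       v := v.L
       goto {true -> Join}
Right: v := v.R
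Join:  q := q.Next
       goto {v = null -> Exit, true -> Loop1}
Mid:   q := u.Flip
Loop2: goto {q = null -> Leave}
       q.Item.Mark := not q.Item.Mark
       q := q.Next
       goto {true -> Loop2}
Leave: u := v.Down
       goto {u = null -> Exit, true -> Round}
Error: fail
Exit:  halt
```

*Listing 1. A program that is expensive for every functional translation.*

A state has *magnitude* at most $M$ if it is zero beyond cell $M$ and its values have absolute value at most $M$. A pure program $Q$ is an *exact translation* of $H$ if, whenever $H$ stops, $Q$ stops and reports whether $H$ failed. It is *polynomially bounded* if there is a $K$ such that, for $M\ge 2$, its integers have absolute value at most $M^K$ on all states of magnitude at most $M$ from which $H$ stops within $M$ steps.

**Theorem 7.** Let $Q$ be a polynomially bounded exact translation of $H$. There are $\kappa>0$ and failing runs of $H$ of arbitrarily large length $T$, from states of magnitude at most $T^8$, on which $Q$ costs at least $\kappa T\log T/\log\log T$.

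The proof is in Appendix C. On the same runs, $\mathcal C(H)$ has refutations of length $O(T\sqrt{\log T})$.

## 8. Conclusion

Programs with dynamic memory reduce exactly to first-order Horn clauses of linear size. For polynomially bounded addresses and integers, the worst-case counterexamples are asymptotically shorter than any translation into deterministic pure functions can provide.

We do not know whether the factor $\sqrt{\log T}$ is necessary. The results concern exactness and the length of refutations. They do not say how easily a solver finds a refutation, or an invariant of a safe program.

## A. An example of a justified read

Let $x$ occupy cell $1$, and let three steps perform `x := 1`, `x := x + 1` and a test of `x`. They consume versions $-2,0,1$. For $W=8$ and $\alpha=1$, the keys are $6,0,1$.

After two steps, rule (2) gives $Cnt(0,2,0,1,1)$ and $Cnt(0,2,6,8,1)$. Rule (4) gives $Free(0,2,[1/8,6/8))$, and rule (5) shrinks the region to $\langle1\rangle$. With $Ver(1,1,2)$, clause (9) yields $Read(2,1,2,1)$, so the test sees $x=2$. The stale fact $Ver(0,1,1)$ cannot be used, because $Free(0,2,\langle0\rangle)$ is false.

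## B. Proofs of the theorems

### Proof of Theorem 1

*Arithmetic.* Take the clauses $Pow(1)$, $Pow(e)\to Pow(2e)$, $Mul(a,0,0)$, $Mul(a,1,a)$ and
$$Mul(a,x,m)\wedge Mul(a,x',m')\to Mul(a,x+x',m+m'),$$
$$Mul(\alpha,k+W,m+y)\wedge Mul(W,q,m)\wedge0\le y<W\to Hash(k,y),$$
$$Pow(e)\wedge e\le p<2e\wedge z\ge1\wedge Mul(e,z,m)\to Cat(p,z,p-e+m).$$
Derivable facts $Mul(a,x,m)$ satisfy $m=ax$. In a derivable fact $Cat(p,z,x)$, the word $x$ is the word $p$ followed by the word $z$.

For each multiplier $a\in\{\alpha,W,1,2,4,\dots,2^{2u}\}$, derive once all products $a\cdot d2^{ju}$ with $d\le2^u$ and $j=O(w/u)$. Each takes one addition. The product of such an $a$ and any nonnegative $O(w)$-bit number then takes $O(w/u)$ further facts. This proves the claims for $Hash$.

*Stack machines.* Consider a finite control with finitely many binary stacks. An instruction changes the control state and replaces a prescribed prefix of each stack by another prefix, both of length at most one. Using bottom markers, such machines simulate multitape Turing machines with constant overhead. We describe one machine with two entry points.

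For $Sub$, three stacks hold the listings, and a fourth holds a unary counter, initially $1$. If the three top symbols are leaves, the machine checks the inclusion on them, pops them and decrements the counter. Otherwise it pops each top symbol that is an inner node, duplicates each one that is a leaf, and increments the counter. It accepts when the counter is $0$. This traverses the common refinement of the three tries in linear time.

For $Seg$, the inputs are $R$ and the words coded by $3W$, $y+2W$ and $y'+2W$. These words are $0^w1$ and the $(w+1)$-bit expansions of $y$ and $y'$. The machine writes a trie for $[y/W,y'/W)$, whose inner nodes lie on the paths to the two endpoints. It then tests inclusion with $R$ in both directions. This takes $O(w)$ steps on the inputs in (b).

*Runs.* Let $Run(q,\bar x,q',\bar x')$ mean that the machine can pass from control state $q$ and stacks $\bar x$ to $q'$ and $\bar x'$. Take each instruction as a fact, add transitivity, and add
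$$Run(q,\bar p,q',\bar p')\wedge\bigwedge_i\big(Cat(p_i,z_i,x_i)\wedge Cat(p'_i,z_i,x'_i)\big)\to Run(q,\bar x,q',\bar x').\tag{13}$$
Clause (13) is sound because instructions inspect only prefixes. Define $Sub$ and $Seg$ by the existence of an accepting run, with the constraint $0\le y\le y'\le W$ for $Seg$. This proves (a).

Derive once the facts for all runs of at most $u$ steps that start on stacks of length at most $u$. There are $2^{O(u)}$ of them, and each follows from a shorter run and one instruction by (13) and transitivity. Any segment of at most $u$ steps inspects at most the top $u$ letters of each stack, so it follows from a tabulated fact by (13). A run of $O(w)$ steps has $O(w/u)$ such segments. Each needs a constant number of products with the multipliers above. This proves (b). ∎

### Proof of Theorem 2

In (3) the two ranges of keys are disjoint, so the counts add. In (4), $Seg$ gives $y\le y'$, so at least $t-s$ different steps of $[s,t)$ have keys outside $[y,y')$. No step of $[s,t)$ is left to have a key inside. The other rules are immediate. ∎

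### Proof of Theorem 3

For odd $\alpha$ the keys $y_j$ are distinct. All regions and intervals below have endpoints that are multiples of $1/W$.

**Lemma 1.** Let $z_1<\dots<z_m$ be the keys of the steps in $[s,t)\subseteq[0,T)$, and put $z_0=-1$, $z_{m+1}=W$. The facts $Free(s,t,G_p)$ for all the *gaps* $G_p=[(z_p+1)/W,z_{p+1}/W)$, $0\le p\le m$, take $O(m+1)$ applications of the rules.

*Proof.* By (1)–(3), derive $Cnt(s,t,0,z_p+1,p)$ for increasing $p$, and $Cnt(s,t,z_{p+1},W,m-p)$ for decreasing $p$. Then apply (4). Each gap has size at most $2w$. ∎

In particular, $Free(t,t,[0,1))$ takes $O(1)$ applications.

Large regions are handled in pieces. Divide the leaves of the smallest trie of $R$, from left to right, into groups of $w$, the last possibly smaller. This cuts $[0,1)$ into at most $1+|R|/w$ intervals, the *windows* of $R$.

If $J$ is a subinterval of a window, then $|R\cap J|\le3w$. Indeed, a dyadic interval counted in this size either has an endpoint of $J$ in its interior or lies inside $J$. There are at most $2w$ of the first kind. Those of the second kind are inner nodes of the trie of $R$ with all their leaves in one group, so there are fewer than $w$.

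Say that $R$ is *established on* $[s,t)$ if $Free(s,t,R\cap J)$ has been derived for every window $J$ of $R$.

**Lemma 2.** (a) After Lemma 1, a region $R$ contained in the union of the gaps can be established on $[s,t)$ by $O(m+1+|R|/w)$ applications.

(b) Suppose $R_1$ is established on $[s,t)$, $R_2$ is established on $[t,t')$, and $R\subseteq R_1\cap R_2$. Then $R$ can be established on $[s,t')$ by $O(1+(|R|+|R_1|+|R_2|)/w)$ applications.

*Proof.* Subdivide the windows of $R$ at the points $z_p/W$ in case (a), and at the endpoints of the windows of $R_1$ and $R_2$ in case (b). Let $J$ be a resulting interval. In (a), $R\cap J$ lies in one gap, so (5) shows that it is free. In (b), $R\cap J$ lies in one derived piece of $R_1$ and in one of $R_2$, so we apply (5) twice and (6) once. Finally merge the parts of each window from left to right by (5). Every intermediate region is the intersection of $R$ with a subinterval of a window. ∎

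Let $\lambda=\lceil\sqrt h\rceil$. An *$i$-block* is a time interval $[j2^i,(j+1)2^i)$ that meets $[0,T)$. It is *complete* if it lies in $[0,T)$. For $i\le h$ there are at most $2T/2^i$ such blocks. Let $t|i$ be the start of the $i$-block containing $t$, so that $t|0=t$ and $t|h=0$.

Cut $[0,h]$ into at most $\lambda$ consecutive *bands* $[b,b']$ with $0<b'-b\le\lambda$. For every band and every $t<T$ we derive
$$Free(t|b',\ t|b,\ \langle y_t\rangle).\tag{14}$$
Rule (6) then gives the required facts in $O(T\lambda)$ further applications.

Fix a band and put $e=b'+\lambda\le w$. A *bucket* is a dyadic interval of length $2^{-e}$. The bucket of step $t$ is the one containing $\langle y_t\rangle$. Call $t$ *clean* if no other step of its $b'$-block has the same bucket. For an $i$-block $I$ with $b\le i\le b'$, define:

- $U_I$, the complement of the union of the buckets of the steps in $I$;
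- $D_I$, the union of the buckets of the clean steps in $I$.

The smallest trie of either region has at most $\min(2^d,2^i)$ inner nodes at each depth $d<e$, and none deeper. Hence
$$|U_I|,\ |D_I|\le2^i(1+e-i)\le(2\lambda+1)2^i.\tag{15}$$

*Base.* For each complete $b$-block $I$, apply Lemmas 1 and 2(a) to establish $U_I$ on $I$. Since $\lambda\le w$, the total cost is $O(T)$.

*Upward pass.* For $i=b+1,\dots,b'-1$, let $I$ be a complete $i$-block with halves $I_0,I_1$. Then $U_I=U_{I_0}\cap U_{I_1}$, so Lemma 2(b) establishes $U_I$ on $I$.

*Downward pass.* For $i=b',\dots,b$, we establish $D_I$ on $[s,\min I)$, where $s$ is the start of the $b'$-block containing $I$. For $i=b'$ the time interval is empty, and we use Lemma 2(b) with $R_1=R_2=[0,1)$. For a left half $I_0$ of $I$, the time interval is unchanged and $D_{I_0}\subseteq D_I$. We use Lemma 2(b) with $R_2=[0,1)$ on an empty interval. If the right half $I_1$ meets $[0,T)$, then $I_0$ is complete, and cleanness gives
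$$D_{I_1}\subseteq D_I\cap U_{I_0}.$$
Lemma 2(b) applies again.

By (15), level $i$ of either pass costs $O(T/2^i+T\lambda/w)$. Since $\lambda^2=O(w)$, both passes cost $O(T)$ for the whole band.

*Individual steps.* If $t$ is clean, (14) follows by (5) from one piece of $D_I$, where $I$ is the $b$-block of $t$. Otherwise, note that $[t|b',t|b)$ consists of fewer than $2^\lambda$ complete $b$-blocks. The keys are distinct, so $\langle y_t\rangle$ lies in a gap of each. Rules (5) and (6) give (14) in $O(2^\lambda)$ applications.

*Choice of $\alpha$.* We use the following result of [12]. If $k\not\equiv k'\pmod{2^w}$, $1\le e\le w$, and $\alpha$ is a uniform odd number in $(0,2^w)$, then the $w$-bit numbers $\alpha k\bmod2^w$ and $\alpha k'\bmod2^w$ agree in their top $e$ bits with probability at most $2^{1-e}$.

A step therefore fails to be clean in a given band with probability at most $2^{b'}2^{1-e}=2^{1-\lambda}$. The expected cost of these steps over all bands is $O(T\lambda)$. Fix an $\alpha$ that does no worse.

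Finally, every application above that concludes a fact about $[s,t)$ uses only facts about subintervals of $[s,t)$ and keys of steps in $[s,t)$. This proves the last assertion. ∎

### Proof of Theorem 4

Fix $\sigma$, $W$ and $\alpha$. Extend the meanings of Section 5 as follows.

- $St(t,\rho)$: the run makes at least $t\ge0$ steps and has the tuple $\rho$ after $t$ of them.
- $Ver(k,a,v)$: in this run, $k$ is a version of cell $a$ with content $v$.
- $Read(t,a,v,y)$: if the run makes at least $t\ge0$ steps, the version of $a$ current after $t$ steps has content $v$ and key $y$.

We check that every clause preserves truth. Theorems 1(a) and 2 cover the library, and (7) and (8) are immediate. In (9), the key of $k$ differs from $y_0,\dots,y_{t-1}$, so $k\notin\{k_0,\dots,k_{t-1}\}$. By Proposition 1, $k$ is current. In (10), $\rho$ is the actual tuple and $v$ the actual content of $a$, so $\varphi$ describes step $t$ of the run and $y=y_t$. Clauses (11) and (12) now give the two assertions. ∎

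### Proof of Theorem 5

Let the run stop after $T$ steps, and let $A$ bound the cells it accesses. Take the least $w\ge2\lceil\log T\rceil$ with $2^w>T+A$. Versions lie in $[-A-1,T-1]$, so distinct versions are distinct modulo $W$. Choose $\alpha$ by Theorem 3.

We derive the conclusions of (10) for $t=0,1,\dots,T-1$ in turn. At stage $t$, the facts $Key(j,y_j)$ with $j<t$ are available, and hence so is $Free(0,t,\langle y_t\rangle)$. The fact about version $k_t$ comes from (8) or from an earlier stage. So (9) and (10) apply. If the run fails, (11) ends the derivation.

This uses $O(T\sqrt{\log T})$ applications of (1)–(11), each with a bounded number of auxiliary premises. If $A\le T^c$, then $w=O_c(\log T)$. Apply Theorem 1(b) with $u=\lceil\varepsilon\log T\rceil$ for a small absolute constant $\varepsilon$. Each auxiliary premise then costs $O_c(1)$, and the tables cost $O_c(T)$. The bounds on length and on integers follow.

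If the run halts and a cell $a$ is given, take $A\ge a$. The final version of $a$ has not been consumed, so its key lies in a gap of $[0,T)$. Lemma 1 and clauses (5), (9) and (12) give the required fact $Find(a,v)$. ∎

## C. The lower bound for pure functions

Throughout, $n$ is a large power of $2^{20}$, $r=n^{1/5}$ and $\ell=n^{4/5}$. The notation is independent of Appendix B.

### C.1 A communication lemma

**Lemma 3.** Let $n^{-1/10}/4\le p\le1/2$. Bob's input determines a vector $Y\in\{0,1\}^n$ of independent Bernoulli($p$) bits. Alice's input $Z$ is uniform in $[n]^\ell$ and independent of Bob's. In a deterministic protocol, Bob first sends $o(pn/\log n)$ bits of *advice*. The players then exchange $O(\ell\log^3n)$ bits, of which Alice sends at most $a=(\ell\log n)/2000$. Finally Alice lists at most $n^5$ strings. For large $n$, the list contains $(Y_{Z_1},\dots,Y_{Z_\ell})$ with probability at most $1/2$.

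*Proof.* Put $g=n^{1/20}$. Run the protocol on one input of Bob and $g$ independent inputs $Z^1,\dots,Z^g$. Let $\Pi_j$ be the transcripts, including the advice, and let $V=(\Pi_1,\dots,\Pi_g)$. The advice is common to all runs, so the entropy of $V$ is $o(pn/\log n)$. Transcripts define rectangles, so given $V$, the $Z^j$ and Bob's input are independent.

Let $f_j(x)$ be the probability, given $\Pi_j$, that a uniformly chosen coordinate of $Z^j$ equals $x$. Call $x$ *light* if $\frac1g\sum_jf_j(x)\le(\log n)/n$.

Let $X$ be a uniformly chosen coordinate of $Z^1$. For each input of Bob there are at most $2^a$ transcripts. Thus the entropy of $Z^1$ given $\Pi_1$ is at least $\ell\log n-a$, and that of $X$ is at least $\log n-a/\ell$. In other words,
$$\mathbb E\log(nf_1(X))\le a/\ell=(\log g)/100.$$
The negative part of this logarithm has mean at most $1$, since $z\log(1/z)\le1$. By Markov's inequality, $\Pr[f_1(X)>g/n]\le0.01+o(1)$. For $j\ne1$, the variable $X$ is uniform and independent of $\Pi_j$, so $\mathbb Ef_j(X)=1/n$. Hence $X$ is light with probability at least $0.99-o(1)$. It is repeated in $Z^1$ with probability at most $\ell/n$.

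Choose $j$ uniformly, and let $\Lambda$ be the set of light values in $Z^j$. Then $\Pr[|\Lambda|<\ell/2]\le0.02+o(1)$. Given $V$, the set $\Lambda$ is independent of $Y$ and contains any fixed $x$ with probability at most $(\ell\log n)/n$.

Let $\mu$ be the law of $Y$ and $\nu$ its law given $V$. The chain rule writes the relative entropy $D(\nu\|\mu)$ as $\sum_x\delta_x$, where $\delta_x\ge0$ is the mean divergence of $Y_x$ given all earlier coordinates. Since $\mu$ is a product, convexity gives $D(\nu_\Lambda\|\mu_\Lambda)\le\sum_{x\in\Lambda}\delta_x$ for the marginals on $\Lambda$. Therefore
$$\mathbb E\,D(\nu_\Lambda\|\mu_\Lambda)\le\frac{\ell\log n}{n}\,I(Y;V)=o(p\ell).$$

Fix $V$, $j$ and $Z^j$ with $|\Lambda|\ge\ell/2$. Success of run $j$ puts $Y_\Lambda$ in a fixed set $E$ of at most $n^5$ patterns, and $\mu_\Lambda(E)\le n^5(1-p)^{\ell/2}\le2^{-p\ell/4}$. The standard inequality
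$$\nu_\Lambda(E)\le\frac{D(\nu_\Lambda\|\mu_\Lambda)+1}{\log(1/\mu_\Lambda(E))}$$
now bounds the overall probability of success by $0.02+o(1)$. ∎

### C.2 The hard states

There are $n$ items, all unmarked, and $r+1$ layers of $n^5$ nodes. The flag `Last` is set exactly in the last layer. Every other node has *graph pointers*: `L` and `R` into its own layer, and `Down` into the next. All graph pointers are uniform and independent.

Each node also owns fixed objects that store two independent lists. Its `Ask` list is uniform in $[n]^\ell$. Its `Flip` list contains each item independently with probability $1/r$. The variable `u` points to a fixed node $u_1$ of the first layer. These states have magnitude at most $n^8$.

On such a state, $H$ makes $r$ rounds and fails. Let $u_t$ be the node of layer $t$ to which `u` points during the run. The same distribution arises if we first sample the pointers and *default* lists for all nodes, and then, round by round, *plant* independent lists $(Z^{(t)},Y^{(t)})$ at $u_t$. This holds because $u_t$ depends only on the pointers and on lists in earlier layers. With probability $1-o(1)$ the run makes at most $2n$ flips, and then $n\le T=O(n)$.

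Evaluate $Q$ with a stack and a memo table. A step of this evaluation performs an integer operation or a test, reads a cell, builds or opens a pair, looks up a call, or returns. A failed lookup pushes a frame. The number of steps is at most a constant times the cost.

Let $\beta=\lceil\log^5n\rceil$. Let $L=\Theta(\log n/\log\log n)$ be the number of exponents $i$ with $n^{1/10}\le\beta^i\le r/2$. Suppose that $Q$ makes at most $\eta nL$ steps whenever there are at most $2n$ flips. We derive a contradiction for a small constant $\eta\le1/20$, depending on $Q$, and all large $n$. This proves Theorem 7.

### C.3 Phases and epochs

Integers in the evaluation have $O(\log n)$ bits. Give each pair a *name* in $[n^5]$ by applying a random function to the integers or names of its two components. With probability $1-O(1/n)$, distinct pairs built in the first $n^2$ steps have distinct names. Values, calls and frames then have descriptions of $O(\log n)$ bits.

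A node is *touched* once $Q$ reads a cell that it owns or a graph pointer to it. The node $u_1$ is touched initially. A graph pointer read for the first time is uniform among $n^5$ nodes. So, with probability $1-O(1/n)$, each such read in the first $n^2$ steps returns an untouched node. Let $\mathcal G$ be the event that both these properties hold and there are at most $2n$ flips.

The program $Q$ must read every graph pointer that $H$ follows. Otherwise we could set that pointer to **null**, making $H$ halt without changing the answer of $Q$. On $\mathcal G$, these pointers are first read in the order in which $H$ follows them, because the target of each is untouched until then. Let $\theta_t$ be the time at which $u_t$ becomes touched. *Phase* $t$ consists of the steps in $(\theta_t,\theta_{t+1}]$. It reads all $\ell$ pointers `L`, `R` followed in round $t$. No planted list of round $t$ or later is read by time $\theta_t$.

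For $r/2<t\le r$ and each of the $L$ exponents $i$, define the *epoch* as the rounds in $[t-\beta^i,t-\beta^{i-1})$ and the *recent* rounds as those in $[t-\beta^{i-1},t)$.

A *record* is a completed call with its value, or the name of a pair with its components. It is *born* when the call is completed or the pair is first built. A step of phase $t$ *uses* the epoch if it retrieves a record born in a phase of the epoch, by a lookup or by opening a pair. It also uses the epoch if it reads a cell of one of the epoch's planted `Flip` lists. For fixed $t$, a step uses at most one epoch.

On $\mathcal G$, average over $t$ and $i$. The length of phase $t$ averages at most $2\eta\ell L$. The number of its steps that use the epoch averages at most $2\eta\ell$. The total length of the recent phases, divided by $\beta^{i-1}$, averages at most $2\eta\ell L$. By Markov's inequality, we can fix $t$ and $i$ so that the following event $\mathcal E$ has probability at least $2/3$:

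- $\mathcal G$ holds, and phase $t$ has at most $\ell L$ steps;
- the number $q$ of its steps that use the epoch is at most $20\eta\ell$;
- the recent phases have at most $\beta^{i-1}\ell L$ steps in total.

### C.4 The protocol

Alice holds $Z^{(t)}$. Bob holds the planted `Flip` lists of the epoch. Fix all other random choices so that $\Pr[\mathcal E]\ge2/3$, and make them public.

Let $Y$ be the sum modulo $2$ of Bob's lists. The epoch has $k\in[\beta^i/2,r/2]$ rounds, so the bits of $Y$ are independent Bernoulli variables with parameter
$$p=\tfrac12\big(1-(1-2/r)^k\big)\ge\frac{k}{2r}\ge\frac{\beta^i}{4r}\ge\frac{n^{-1/10}}4.$$
The marks at the start of round $t$ differ from $Y$ by a public vector. The `L`/`R` choices of that round therefore determine the string required in Lemma 3.

We describe the protocol on $\mathcal E$. On other inputs, the players give up when a stated bound is exceeded or they cannot continue.

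*Advice.* Bob evaluates $Q$ with only the rounds before $t$ planted, until $u_t$ is touched. On $\mathcal E$ this is the real evaluation up to $\theta_t$. He sends $u_1,\dots,u_t$, the records born in the recent phases, and the top $\ell L+1$ frames. This takes
$$O(\beta^{i-1}\ell\log^2n)=O(\beta^i\ell/\log^3n)=o(pn/\log n)$$
bits. Alice computes the records born before the epoch in the same way, from public data. She also knows every cell read up to the end of phase $t$, apart from Bob's lists.

*Simulation.* Alice continues the evaluation from $\theta_t$. Let $B$ be the set of calls completed in the epoch. She cannot tell a call in $B$ from a new call, so she starts evaluating it. Call this an *excursion*. All subcalls of a completed call were completed before it. Hence every frame pushed during an excursion is in $B$, while no frame outside an excursion is in $B$.

Put $m=\log n$. Alice makes a *query* after every $m$ of her steps, and also whenever she lacks a cell or the components of a pair. The query tells her whether she is on an excursion. If she is, it supplies the value of the excursion's outermost call, and she returns from that call. If she is not, she may send the number of the missing cell or the name of the pair, and Bob supplies its content.

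An excursion lasts at most $m$ steps and replaces one real step that uses the epoch. So there are at most $\ell L/m+q$ periodic queries in the phase, and at most $q$ others. Since $L=o(m)$, the total is at most $41\eta\ell$. Alice stops when she needs more queries than this.

*One query.* Let $x$ list the calls pushed since the previous query that are still on the stack, innermost first. Let $\mathcal P$ be the set of sequences of at most $m$ calls from $B$, each directly invoked by the next. Bob knows $\mathcal P$. It contains the empty sequence and is closed under prefixes. A body of $Q$ contains at most a constant number $d$ of calls, so $|\mathcal P|\le1+n^2md^m=n^{O(1)}$.

The current excursion is exactly the longest prefix of $x$ in $\mathcal P$. This is also the longest common prefix of $x$ with the lexicographically greatest member of $\mathcal P$ not exceeding $x$. The players find that member by binary search. In each round Bob sends a sequence with the values of its calls, and Alice answers with one comparison bit. A query thus costs $O(\log^3n)$ bits. Alice sends at most $C\log n$ of them, where $C$ depends only on $Q$.

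*Output.* Alice takes the longest initial part of her simulation in which the `L` and `R` pointers she has read give at most one path from $u_t$ to each node. She lists the `L`/`R` strings of the paths of length $\ell$ from $u_t$. There are at most $n^5$ of them.

On $\mathcal E$, every pointer she reads up to the end of phase $t$ is also read by the real evaluation. These pointers form a forest, since each led to an untouched node. They include the path of round $t$, so the list contains the correct string.

Choose $\eta$ with $41\eta C\le1/2000$. The protocol then satisfies the hypotheses of Lemma 3 and succeeds with probability at least $2/3$. This contradiction proves Theorem 7. ∎
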